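# Dying Actions: Minimax Ranking Regret under Partial Feedback and Partial Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning when actions disappear for good, feedback is partial, and Learner has arbitrary prior knowledge about the order in which the actions will disappear. The benchmark is the ranking regret. Our main theorem covers every finite feedback model in which Learner sees its own loss. It bounds the minimax regret from both sides in terms of what Nature gains by playing a sequence of independent games with fixed action sets. Under a mild growth condition, the bounds match up to logarithmic factors.

For bandits with $K$ arms, the prior knowledge reduces to one integer $V$, and for $T\ge V$ the minimax regret is of order between $\sqrt{VT}$ and $\sqrt{VT}\log K$. We determine $V$ exactly for an imperfectly predicted order and up to logarithmic factors for every partial order. In both cases we give polynomial-time algorithms. When the order is known and $T\ge K^2$, the minimax regret is $\Theta(\sqrt{KT}\log K)$.

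## 1 Introduction

Shayestehmanesh, Azami and Mehta (2019) introduced the dying experts game, in which experts become unavailable and never return. Learner competes with the best ordering of the experts, where an ordering always plays its first living expert. With $K$ experts dying one at a time over $T$ rounds, they found the minimax regret to be $\Theta(\sqrt{KT\log K})$ if the order of dying is unknown and $\Theta(\sqrt{KT})$ if it is known. They asked whether their notion of effective experts extends to settings such as bandits, and what happens between known and unknown order.

In applications the two questions come together. An ad broker sees the outcome only of the ad it shows, and it knows some things about which campaigns will end first. For bandit feedback, the best published bounds we know of have order $K\sqrt T$, up to logarithms, whatever Learner knows. Counting effective orderings does not help much, since Exp4 on $2^{K-1}$ orderings still gives $K\sqrt T$.

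We treat both questions at once. The lower bounds of Shayestehmanesh et al. use a simple kind of strategy: Nature plays a hard game on a fixed set of candidates, kills the winner, and starts afresh. We call such strategies *decoupled*. We show that they are essentially the worst case, for any prior knowledge and any feedback that includes Learner's loss.

Learner cannot respond by decoupling the game too, because resetting after each death can lose a factor of $\sqrt K$. Our algorithms instead give each action a *price*, which measures how much of Nature's remaining power it would use up by killing that action. The prices of the actions played by any ordering telescope. Cheap actions can be replaced often, but they always form an easy learning problem. Learner therefore tracks each action with a learning rate inversely proportional to its price.

**Contributions.** Our main result is the reduction to decoupled strategies for general feedback (Theorem 3). For bandits we define a number of effective arms $V$, characterize and compute it (Theorems 1 and 2), and show that it determines the minimax regret within a factor of $\log K$ (Theorem 4). This factor cannot be improved (Theorem 5). For $T\ge K^2$ the bandit rates are as follows, where $\tilde\Theta$ hides powers of $\log K$.

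| What Learner knows about the order | Minimax regret |
|---|---|
| The whole order | $\Theta(\sqrt{KT}\log K)$ |
| A prediction with at most $D$ inversions | $\tilde\Theta(\sqrt{(K+D)T})$ |
| A partial order $Q$, with $\Sigma(Q)$ as in Section 3 | $\tilde\Theta(\sqrt{\Sigma(Q)T})$ |
| Arbitrary knowledge | $\tilde\Theta(\sqrt{VT})$ |

Section 5 gives polynomial-time algorithms for the first three rows. The algorithm for general feedback is not claimed to be efficient. Proofs that are omitted or only sketched in the main text are given in full in the appendix.

## 2 Background and related work

There are $K\ge2$ actions. A *feedback model* consists of a finite outcome set $\mathcal Y$, a loss $\ell(a,y)\in[0,1]$, and an observation $o(a,y)$. We assume that $a$ and $o(a,y)$ together determine $\ell(a,y)$. This covers full information, feedback graphs with self-loops, and finite versions of linear bandits and dynamic pricing. In the *bandit* model, $\mathcal Y=\{0,1\}^K$ and $o(a,y)=\ell(a,y)=y_a$. Our bandit upper bounds also hold for losses in $[0,1]$.

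Learner's knowledge is a finite rooted tree. Each node $s$ has a nonempty set $E_s$ of living actions, with $E_{\rm root}=[K]$. We write $u\succeq s$ if $u$ is $s$ or a descendant of $s$, and in that case we require $E_u\subseteq E_s$. A family of possible orders of dying gives the tree of its proper prefixes. Other trees express simultaneous deaths, a limit on the number of deaths, or advance notices.

Before each round $t\le T$, Nature either ends the game or announces a node $s_t\succeq s_{t-1}$, where $s_0$ is the root. It then chooses a hidden outcome $y_t$. Learner plays $a_t\in E_{s_t}$ and sees $o(a_t,y_t)$. Nature may use all of Learner's past actions. Ending early gives Nature no extra power if some outcome assigns all actions the same loss, as in the bandit model.

For an ordering $\pi$ of $[K]$, let $\sigma^t(\pi)$ be its first action in $E_{s_t}$. The minimax ranking regret is
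$$R_T^*=\inf_{\rm Learner}\ \sup_{\rm Nature}\ \mathbb E\Big[\sum_t\ell(a_t,y_t)-\min_\pi\sum_t\ell(\sigma^t(\pi),y_t)\Big].$$

A *day* is a maximal run of rounds with the same living set, so there are at most $K$ days. A *segment* of $\pi$ is a maximal run on which $\sigma^t(\pi)$ is constant. Every segment begins at the start of a day, and its action is dead when the next segment begins.

Let $m(s)$ be the largest number of times the living set shrinks along a path from $s$. For a nonnegative function $F$ on nodes and $a\in E_s$, put
$$F(s\mid a)=\max\{F(u):u\succeq s,\ a\notin E_u\},$$
where an empty maximum is $0$. A function written without its node is evaluated at the root. We write $\mathbb E_t$ for expectation given everything that precedes Learner's randomization in round $t$, including $s_t$ and $y_t$.

**Related work.** Kleinberg et al. (2010) introduced the ranking regret. For sleeping bandits they proved an $O(K\sqrt{T\log K})$ bound, which is optimal up to the logarithm. Efficient algorithms for general sleeping problems face the hardness result of Kanade and Steinke (2014), which led Emamjomeh-Zadeh et al. (2021) to study approximate regret. For dying arms, resetting or tracking (Auer et al., 2002) gives $\tilde O(\sqrt{(m+1)KT})$. None of these bounds uses knowledge of the order. Nguyen and Mehta (2024) study a different benchmark, the per-action regret. Chakrabarti et al. (2009) and Tracà et al. (2019) study mortal bandits with stochastic rewards.

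Our proofs adapt several known ideas. The recursion for $V$ resembles the bandit Littlestone dimension (Daniely et al., 2011). Algorithm 1 combines specialists (Freund et al., 1997), Prod with multiple learning rates (Gaillard et al., 2014), and the biased estimates of Exp3.P (Auer et al., 2002). Using negative regret to compensate a base algorithm that receives little feedback is due to Agarwal et al. (2017).

Lemma 3 is a form of exploration by optimization (Lattimore and Szepesvári, 2020). Its objective and Hellinger calculation follow Foster et al. (2022), who treat fixed action sets. Its change-of-measure step is related to the lower bounds of Foster et al. (2023) and Glasgow and Rakhlin (2023).

## 3 Number of effective arms

Let $c(A,E)\ge0$ measure the difficulty of competing with the best action in $A$ while playing from $E\supseteq A$. Define, from the leaves upward,
$$V_c(s)=\max_{u\succeq s,\ \emptyset\ne A\subseteq E_u}\Big\{c(A,E_u)+\min_{a\in A}V_c(u\mid a)\Big\}.\tag{1}$$
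Nature selects candidates $A$, collects their difficulty, and must be prepared to kill whichever candidate wins. The function $V_c$ is nonincreasing along the tree.

With $c=\ln|A|$, the recursion gives $\ln K!$ for unknown order and $\Theta(K)$ for known order, which are the two complexities of dying experts. For bandits we take $c=|A|$ and call $V=V_c$ the *number of effective arms*.

Given a nonnegative, nonincreasing function $\Phi$ on the tree, define the *price* of $a\in E_s$ as
$$d_s(a)=\Phi(s)-\Phi(s\mid a).$$

**Lemma 1.**

1. *If an ordering has segments $I_1,I_2,\dots$ with actions $i_1,i_2,\dots$, then $\sum_k\max_{t\in I_k}d_{s_t}(i_k)\le\Phi({\rm root})$.*
2. *Suppose that $\Phi-V_c$ is nonnegative and nonincreasing. If all actions in a nonempty $A\subseteq E_s$ have price at most $x$, then $c(A,E_s)\le x$.*

*Proof.* Let $u_k$ be the node at the start of $I_k$. Since $i_k$ is dead at $u_{k+1}$, its price on $I_k$ is at most $\Phi(u_k)-\Phi(u_{k+1})$. On the last segment the price is at most $\Phi(u_k)$. Summing proves part 1.

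For part 2, let $a\in A$. If $u$ attains $\Phi(s\mid a)$, then
$$V_c(s)-V_c(s\mid a)\le V_c(s)-V_c(u)\le\Phi(s)-\Phi(u)\le x.$$
If there is no such $u$, then $V_c(s)\le\Phi(s)\le x$. In both cases $V_c(s\mid a)\ge V_c(s)-x$. Now take $u=s$ in (1). ∎

The number $V$ also has a description from Learner's side. A *forecast* $f$ lists the living arms at each node, with $f_s(a)\in\{1,\dots,|E_s|\}$ the position of $a$. Along a sequence of nodes, the cost of an ordering is
$${\rm cost}_f(\pi)=\sum_k\max_{t\in I_k}f_{s_t}(i_k).$$

**Theorem 1.** *$V$ is the minimum over forecasts of the largest possible cost, taken over all orderings and all sequences of nodes of any length.*

*Proof.* Take $\Phi=V$ and list the arms by increasing price. Lemma 1(2) gives $f_s(a)\le d_s(a)$, so every cost is at most $V$ by Lemma 1(1).

Conversely, fix $f$. At $s$, Nature takes an optimal pair $(u,A)$ in (1) and spends one round at $u$. Some $a\in A$ has $f_u(a)\ge|A|$. Nature moves to a node attaining $V(u\mid a)\ge V(s)-|A|$ and repeats, stopping if there is none. The ordering that lists the selected arms in sequence has cost at least $V$. ∎

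For a partial order $Q$ on the arms, let
$$\Sigma(Q)=\min\sum_i i\,|C_i|,$$
where the minimum is over partitions into chains $C_1,C_2,\dots$. This is the chromatic sum of the incomparability graph of $Q$.

**Theorem 2.**

1. *If the possible orders are those with at most $D\le\binom K2$ inversions relative to a predicted order, then $V=K+D$. The predicted order, restricted to the living arms, is an optimal forecast.*
2. *If the possible orders are the linear extensions of $Q$, then*
$$\frac{\Sigma(Q)}{8\log_2(2K)}\le V\le(1+\ln K)\,\Sigma(Q).$$
*A forecast with all costs $O(V\log^2K)$ can be computed in polynomial time.*

In particular, $V=K$ for known order and $V=K(K+1)/2$ for unknown order.

## 4 Regret bounds for arbitrary knowledge of the order of dying

We first treat general feedback and then sharpen the bounds for bandits.

### 4.1 General feedback

Let $r_n(A,E)$ be the minimax expected regret in the *static* game, where Learner plays from $E$ and competes with the best action of $A$ in hindsight. The game has at most $n$ rounds, and Nature is adaptive and may stop early. Thus $r_n$ is nondecreasing in $n$. Restarting shows that $r_{n+k}\le r_n+r_k$.

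The value of decoupled strategies is
$$P_n(s)=\max_{u\succeq s,\ \emptyset\ne A\subseteq E_u,\ 0\le k\le n}\Big\{r_k(A,E_u)+\min_{a\in A}P_{n-k}(u\mid a)\Big\}.\tag{2}$$
It depends only on the tree and on static regrets.

**Lemma 2.**

1. *$R_T^*\ge P_T$.*
2. *Let $c$ take values in $\{0,1,\dots,\infty\}$, and suppose that $r_k(A,E)\ge\beta k$ for all integers $0\le k\le c(A,E)$. Then $P_n(s)\ge\beta n$ for all integers $0\le n\le V_c(s)$.*

*Proof.* Nature takes an optimal $(u,A,k)$ in (2) and plays a maximin strategy of that finite static game with fresh randomness. It selects the best $a\in A$ in hindsight, moves to a node attaining $P_{n-k}(u\mid a)$, and repeats. It stops if there is no such node. The ordering that lists the winners in sequence plays each winner throughout its phase. Hence the ranking regret is at least the sum of the static regrets, and part 1 follows by induction on the tree.

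For part 2, take an optimal $(u,A)$ in (1) and $k=\min\{n,c(A,E_u)\}$. Then $n-k\le V_c(u\mid a)$ for every $a\in A$, and induction applies again. ∎

**Theorem 3 (main result).** *There is a universal constant $C$ such that, for every feedback model, every knowledge tree, and every $T\ge1$,*
$$P_T\ \le\ R_T^*\ \le\ C\log^3(KT)\,\sqrt{T\Big(m+1+\max_{1\le n\le T}\frac{P_n^2}{n}\Big)}.$$

The bounds match up to $O(\log^3(KT))$ whenever $P_T=\Omega(\sqrt{(m+1)T})$ and $P_n/\sqrt n=O(P_T/\sqrt T)$ for $n\le T$. The second condition allows both $\sqrt T$ and $T^{2/3}$ growth. With no conditions at all, the theorem determines $\sqrt{m+1}+\max_{n\le T}R_n^*/\sqrt n$ up to the same factor.

Lemma 1 will show that the actions of price at most $2^j$ have small static regret. We cannot simply run a static algorithm on them, since this set may change at every node and restarts are too expensive. The next lemma converts a static guarantee into a guarantee for one round, valid for arbitrary current weights.

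**Lemma 3.** *Let $x\ge1$, $0<\varepsilon\le1$, $\delta\ge\varepsilon$, $\Lambda=1+\ln(1/\varepsilon)$, and $C_1=2\cdot10^6$. Suppose that*
$$r_n(A,E)\le4\sqrt{xn}+\varepsilon n\qquad\text{for all }n.\tag{3}$$
*For every probability vector $w$ on $A$, there is a finitely supported random pair $(a,z)$ with the following properties. The action $a$ lies in $E$. The numbers $z_i(o)$ are positive and satisfy $\sum_{i\in A}w_iz_i(o)=1$ for every observation $o$. For all $i\in A$ and $y\in\mathcal Y$,*
$$\mathbb E\Big[\ell(a,y)-\ell(i,y)+\frac x\delta\Big(\frac1{z_i(o(a,y))}-1\Big)\Big]\le C_1\Lambda^2\delta.\tag{4}$$

*Proof sketch of Theorem 3.* We build $\Phi$ from the lengths of time for which decoupled strategies can sustain each level of average regret. The actions of price at most $2^j$ then satisfy (3) with $x=2^j$. For each $j$, Lemma 3 gives a learner that tracks these actions at a cost of about $2^j/\varepsilon$ per segment. Algorithm 1 of Section 5 combines the learners at a comparable cost. By Lemma 1, the costs sum to about $\Phi({\rm root})/\varepsilon$ for every ordering. ∎

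### 4.2 Bandit feedback

**Theorem 4.** *For bandit feedback and every knowledge tree,*
$$\tfrac1{50}\min\{T,\sqrt{VT}\}\ \le\ R_T^*\ \le\ O(\sqrt{VT}\log K).$$

*Proof.* Theorem 5.1 of Auer et al. (2002) states that, with $N\ge2$ arms and $k$ rounds, some distribution over binary losses forces expected regret at least $\frac1{20}\min\{k,\sqrt{Nk}\}$. Giving loss $1$ to the arms outside $A$ yields this bound on $r_k(A,E)$ with $N=|A|$.

Let $V'$ be the value of (1) for $c=|A|-1$. Induction gives $V(s)\le V'(s)+|E_s|$. Also $V'\ge K-1$ at the root, so $V'\ge V/3$.

Put $L=\lceil T/V'\rceil$. Lemma 2 applies with $c=L(|A|-1)$ and $\beta=1/(20\sqrt L)$, and here $V_c=LV'\ge T$. Hence $R_T^*\ge T/(20\sqrt L)$, which implies the lower bound. The upper bound follows from Theorem 1 and Theorem 6 below. ∎

### 4.3 Known order of dying

With known order, $V=K$, just as when no arm dies. The deaths nevertheless cost the full logarithm in Theorem 4.

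**Theorem 5.** *For bandit feedback, known order of dying, and $T\ge K^2$, we have $R_T^*=\Theta(\sqrt{KT}\log K)$.*

*Proof sketch.* Nature makes the arm that will die in $d$ days worse than the default by an amount proportional to $d$. Learner must divide its exploration among $\Theta(\log K)$ scales of $d$, so some scale is neglected. Nature makes an arm at that scale good for one day and withdraws the advantage if Learner pulls it too often. A failed attempt costs Nature almost nothing, so a polynomially small success probability is enough. Each of these two effects contributes a factor of $\sqrt{\log K}$. ∎

## 5 Efficient algorithms for dying bandits

The results of this section do not depend on Section 4.

### 5.1 Tracking at several learning rates

Algorithm 1 works with a finite set $\mathcal I$ of *slots*. Slot $i$ has a learning rate $\eta_i>0$ and a bonus $b_i\ge\eta_i$. In round $t$, a nonempty set $\mathcal I_t$ is announced as eligible, where
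$$B_t:=\sum_{i\in\mathcal I_t}b_i\le\theta\le\tfrac1{100}.$$
Choosing slot $i$ produces an observed loss in $[0,1]$ with conditional mean $\ell_{t,i}$.

> **Algorithm 1.** Start with $w_i=0$ for all slots. In each round $t$:
>
> 1. If a day begins, add $1$ to every weight.
> 2. For $i\in\mathcal I_t$, set $\tilde p_i=\eta_iw_i/\sum_{k\in\mathcal I_t}\eta_kw_k$ and $p_{t,i}=(1-B_t)\tilde p_i+b_i$.
> 3. Draw $i_t\sim p_t$ and observe its loss $L_t$.
> 4. For $i\in\mathcal I_t$, set $g_i=\big((1-L_t)\mathbf 1[i_t=i]+10b_i\big)/p_{t,i}$. Set $\bar g=\sum_{i\in\mathcal I_t}\tilde p_ig_i$.
> 5. For $i\in\mathcal I_t$, multiply $w_i$ by $1+\eta_i(g_i-\bar g)$.

Call an interval *valid for $i$* if it begins at the start of a day and $i$ is eligible throughout it. We will apply the next lemma to two systems of weights.

**Lemma 4.** *Suppose that weights indexed by $\mathcal I$ start at zero and each gain $1$ at the start of every day. In each round they are updated from $w_t$ to positive values $w_t^+$ with the same total. Suppose that, for every eligible $i$,*
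$$\mathbb E_t[w_{t,i}/w_{t,i}^+]\le1-\eta_i\xi_{t,i},$$
*where eligibility and $\xi_{t,i}$ are determined before Learner randomizes. Then there is a random variable $X\ge0$ with*
$$\Pr\big(X>2\ln(K|\mathcal I|)+v\big)\le e^{-v}\qquad(v\ge0)$$
*such that $\sum_{t\in I}\xi_{t,i}\le X/\eta_i$ for all $i$ and all intervals $I$ valid for $i$.*

**Lemma 5.** *Let $\hat\ell_t=\sum_ip_{t,i}\ell_{t,i}$. With $X$ as in Lemma 4, Algorithm 1 satisfies, for all $i$ and all $I$ valid for $i$,*
$$\sum_{t\in I}(\hat\ell_t-\ell_{t,i})\le12\theta|I|+\frac X{\eta_i}-\sum_{t\in I}\frac{b_i}{p_{t,i}}.$$

### 5.2 Playing from a forecast

> **Algorithm 2.** Given a forecast $f$ and $\varepsilon>0$, put $J=\lceil\log_2K\rceil$. Run Algorithm 1 on the slots $(a,j)\in[K]\times\{0,\dots,J\}$. Slot $(a,j)$ pulls arm $a$, has learning rate and bonus $\varepsilon2^{-j}$, and is eligible when $a$ is alive and $f_{s_t}(a)\le2^j$.

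Apart from evaluating $f$, this takes $O(K\log K)$ arithmetic operations per round.

**Theorem 6.** *If $(J+1)\varepsilon\le1/100$, then Algorithm 2 satisfies, for all orderings simultaneously,*
$$\sum_t\big(\hat\ell_t-\ell(\sigma^t(\pi),y_t)\big)\le12(J+1)\varepsilon T+\frac{2X\,{\rm cost}_f(\pi)}\varepsilon.\tag{5}$$
*Consequently, a forecast whose costs are all at most $W$ yields expected ranking regret $O(\sqrt{WT}\log K)$.*

*Proof.* At most $2^j$ slots of level $j$ are eligible, so we may take $\theta=(J+1)\varepsilon$. On segment $I_k$, apply Lemma 5 to the slot $(i_k,j_k)$ with $j_k=\lceil\log_2\max_{t\in I_k}f_{s_t}(i_k)\rceil$. Summing gives (5).

Now take $\varepsilon=\sqrt{W/T}$. Learner's expected total loss is $\mathbb E\sum_t\hat\ell_t$, and $\mathbb EX=O(\log K)$. If this $\varepsilon$ is too large for the algorithm, the trivial bound $T$ suffices. ∎

With Theorem 2, we obtain polynomial-time algorithms with regret $O(\sqrt{(K+D)T}\log K)$ for a predicted order and $O(\sqrt{VT}\log^2K)$ for every partial order.

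### 5.3 Extensions for algorithms

**Predictions of unknown quality.** Inversions become visible as arms die, so Learner need not know their number in advance.

**Corollary 1.** *Given a predicted order, one polynomial-time algorithm has regret $O(\sqrt{(K+D)T}\log K)$ for every $D$ and every strategy of Nature that makes at most $D$ inversions.*

**Random orders.** Uncertainty about the order has a polynomial cost only when the comparator can depend on the realized order.

**Corollary 2.** *Suppose that the order of dying is drawn from any known distribution, while Nature controls the timing and the losses. Learner can achieve expected regret $O(\sqrt{KT}\log^{3/2}K)$ against each ordering fixed before the draw.*

## 6 Conclusion

When Learner observes its own loss, the minimax ranking regret with dying actions is governed by static regrets and a recursion on Learner's knowledge. For bandits the recursion yields a number of effective arms, and knowing the order is worth a factor of $\tilde\Theta(\sqrt K)$.

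Three questions remain open here. We do not know whether Theorem 3 extends to partial monitoring with unobserved losses. Its two bounds can be far apart when $P_n/\sqrt n$ decreases sharply. Finally, the lower bound in Theorem 5 uses an adaptive Nature, and we have not determined the exact logarithm against an oblivious one.

## A Proofs for Section 3

### A.1 Proof of Theorem 2

**Part 1.** Let the prediction be $1,\dots,K$, and complete the realized path to an allowed order. At the start of a segment with arm $a$, the position of $a$ is the number of living arms $b\le a$, and it can only fall afterwards. If such a $b$ dies no later than $a$, it is counted in no later segment. Otherwise $(b,a)$ is an inversion. The cost is therefore at most $K+D$, and Theorem 1 gives $V\le K+D$.

Conversely, choose integers $1\le k_i\le K-i+1$, for $i\in[K]$, with $\sum_i(k_i-1)=D$. At the $i$th step of (1), let $A$ consist of the $k_i$ living arms of lowest index. Killing any one of them creates at most $k_i-1$ inversions. Hence $V\ge\sum_ik_i=K+D$.

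**Part 2.** We use the convention that smaller elements of $Q$ die first. Given a chain partition, assign the $r$th living arm of $C_i$ the score $ir$, and forecast by increasing score. At most $\sum_{i\le K}x/i\le x(1+\ln K)$ arms have score at most $x$.

Scores never increase. If a segment starts with the $r$th living arm of $C_i$, charge $i$ to each of the first $r$ living arms of $C_i$. These arms are dead before any later segment, so no arm is charged twice. Thus
$${\rm cost}_f(\pi)\le(1+\ln K)\sum_ii|C_i|,\tag{6}$$
which proves the upper bound on $V$.

For the other direction, fix an integer $w\ge1$. Repeatedly remove antichains of size at least $w$ from $Q$ until none remains, and let $U_w$ be their union. Every chain in $U_w$ has at most $|U_w|/w$ elements. Peeling off minimal elements therefore splits $U_w$ into layers $L_1,\dots,L_h$ with $h\le|U_w|/w$.

Nature can process these layers in sequence. It first kills all arms strictly below a member of $L_k$, which spares $L_k$ and all later layers. The arms of $L_k$ may then die in any order. Taking $A$ in (1) to be the living part of the current layer gives
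$$V\ge\sum_k\frac{|L_k|^2}2\ge\frac{w|U_w|}2,$$
by Cauchy–Schwarz.

Dilworth's theorem states that a finite partial order splits into as many chains as the size of its largest antichain. So fewer than $w$ chains cover the complement of $U_w$. List these chains for $w=2,4,8,\dots$, ending at the first $w>K$, and assign each arm to the first chain containing it.

An arm assigned at stage $w$ has chain index below $2w$ and belongs to $U_{w/2}$, where $U_1=[K]$. Since $|U_{w/2}|\le4V/w$, each stage contributes at most $8V$ to $\sum_ii|C_i|$. There are at most $\log_2(2K)$ stages, which proves the lower bound on $V$. Maximum antichains and minimum chain partitions are computable by bipartite matching, so (6) also gives the claimed forecast. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 3

Write $H^2(M,M')=1-\sum_o\sqrt{M(o)M'(o)}$. We use three standard facts: $H$ is a metric, $H^2$ is convex in each argument, and total variation distance is at most $\sqrt{2H^2}$.

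**Step 1: reduction to a prior.** Each deterministic pair $(a,z)$ gives a vector in $\mathbb R^{A\times\mathcal Y}$ whose entries are the bracket in (4). We want the convex hull of these vectors to meet the open orthant where all entries are below $C_1\Lambda^2\delta$. By the separating hyperplane theorem, it suffices to find, for each distribution $\nu$ of $(i,y)$, a pair whose $\nu$-average is below $C_1\Lambda^2\delta$.

Let $q$ be the marginal of $i$, let $M_i$ be the conditional law of $y$, and let $\bar M=\sum_iq_iM_i$. Set $M_i=\bar M$ when $q_i=0$. Write $M^a$ for the law of $o(a,y)$ under $M$, and $\ell(a,M)$ for the mean loss. Define
$$\ell^*=\min_{a\in E}\ell(a,\bar M),\qquad \Delta(a)=\ell(a,\bar M)-\ell^*,$$
$$\alpha_i=\ell^*-\ell(i,M_i),\qquad h_i(a)=H^2(M_i^a,\bar M^a).$$

For a given $a$, take $z_i(o)$ proportional to $\sqrt{M_i^a(o)}+\zeta$, normalized as required. As $\zeta\downarrow0$,
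$$\mathbb E_\nu[1/z_i(o(a,y))]\to1-\sum_{i,k}q_iw_kH^2(M_i^a,M_k^a).$$
For each $k$, the triangle inequality and convexity give
$$\sum_iq_ih_i(a)\le2\sum_iq_iH^2(M_i^a,M_k^a)+2H^2(M_k^a,\bar M^a)\le4\sum_iq_iH^2(M_i^a,M_k^a).$$
It is therefore enough to find $a\in E$ with
$$\Delta(a)+\sum_iq_i\alpha_i-\frac x{4\delta}\sum_iq_ih_i(a)<C_1\Lambda^2\delta.\tag{7}$$

**Step 2: choosing a scale.** Let $\mu=\max_{0<\alpha\le1}\alpha\,q\{i:\alpha_i\ge\alpha\}$. Integrating the tail gives
$$\sum_iq_i\alpha_i\le\varepsilon+\mu\ln(1/\varepsilon).\tag{8}$$
If $\mu\le10^6\Lambda\delta$, any action with $\Delta(a)=0$ satisfies (7).

Otherwise, let $\alpha$ attain the maximum, and note that $\alpha\ge\mu>10^6\varepsilon$. Put
$$B=\{i:\alpha_i\ge\alpha\},\qquad h_B(a)=\sum_{i\in B}\frac{q_ih_i(a)}{q(B)},\qquad n=\Big\lceil\frac{600x}{\alpha^2}\Big\rceil\le\frac{601x}{\alpha^2}.$$
We claim that some $a\in E$ satisfies
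$$h_B(a)\ge\frac{\Delta(a)+\alpha}{256\,\alpha n}.\tag{9}$$
Given the claim, and using $\mu=\alpha q(B)$,
$$\frac x{4\delta}\sum_iq_ih_i(a)\ge\frac{\mu\,(\Delta(a)+\alpha)}{4\cdot256\cdot601\,\delta}\ge\Lambda(\Delta(a)+\alpha)\ge\Delta(a)+\Lambda\mu.$$
The right side of (8) is at most $\Lambda\mu$, so (7) follows.

**Step 3: proof of the claim.** Suppose that (9) fails for every $a$. In the static game, let Nature draw $i\sim q(\cdot\mid B)$ and then draw outcomes independently from $M_i$. Nature stops after the first round $\tau$ at which
$$U_\tau:=\sum_{t\le\tau}(\Delta(a_t)+\alpha)\ge\alpha n\qquad\text{or}\qquad\sum_{t\le\tau}h_i(a_t)>\tfrac1{32}.$$
Then $\tau\le n$. Fix any Learner, and let $F$ be the event $U_\tau\ge\alpha n$.

First suppose that the outcomes come from $\bar M$ instead, and run Learner until the first time $\tau_0$ with $U_{\tau_0}\ge\alpha n$. This run is independent of $i$, and $U_{\tau_0}\le\alpha n+2\le2\alpha n$. Since (9) fails, $\sum_{t\le\tau_0}h_B(a_t)\le1/128$. By Markov's inequality over $i$, the event $F$ has probability at least $3/4$ in this experiment.

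Next fix $i$. The transcript $(a_1,o_1,\dots,o_{\tau-1},a_\tau)$ determines $F$. Along every path, the values $h_i(a_t)$ of its included observations sum to at most $1/32$. The laws of this transcript under $M_i$ and $\bar M$ therefore have $H^2\le1/32$. To see this, use backward induction: if the remaining sum is at most $b$ on every path, the remaining affinity $1-H^2$ is at least $1-b$, because $(1-h)(1-b+h)\ge1-b$ for $0\le h\le b$.

The two laws are thus within $1/4$ in total variation, and $\Pr(F)\ge1/2$ in the actual game.

Since the observation determines the loss, $|\ell(a,M_i)-\ell(a,\bar M)|\le\sqrt{2h_i(a)}$. For $i\in B$ this gives
$$\ell(a,M_i)-\ell(i,M_i)\ge\Delta(a)+\alpha-\sqrt{2h_i(a)}.$$
Also $\sum_{t\le\tau}h_i(a_t)\le33/32$. By optional stopping and Cauchy–Schwarz, the expected regret against $i$ is at least $\alpha n/2-2\sqrt n$. This holds for every Learner, so (3) yields
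$$\alpha n/2-2\sqrt n\le4\sqrt{xn}+\alpha n/4.$$
Hence $n\le576x/\alpha^2$, a contradiction. ∎

### B.2 Proof of Theorem 3

The lower bound is Lemma 2(1). For the upper bound, put
$$\Gamma=m+1+\max_{1\le n\le T}P_n^2/n,\qquad\varepsilon=\sqrt{\Gamma/T}.$$
We may assume that $\varepsilon\le1$, since the regret is at most $T$.

**The prices.** Let $\mathcal B=\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$. For $\beta\in\mathcal B$, define
$$n_\beta(A,E)=\sup\{n:r_k(A,E)\ge\beta k\text{ for all }k\le n\},\qquad N_\beta=V_{n_\beta}.$$
By Lemma 2(2), $P_n\ge\beta n$ for all $n\le N_\beta$. Since $P_T<\varepsilon T\le\beta T$, we have $N_\beta<T$. Taking $n=N_\beta$ then gives $\beta^2N_\beta\le\Gamma$. Use the prices defined by
$$\Phi(s)=m(s)+1+\sum_{\beta\in\mathcal B}\beta^2N_\beta(s).$$
Then $\Phi({\rm root})\le(1+|\mathcal B|)\Gamma$. The term $m(s)+1$ makes every price at least $1$.

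Let $J=\lceil\log_2\Phi({\rm root})\rceil$ and
$$A_{t,j}=\{a\in E_{s_t}:d_{s_t}(a)\le2^j\},\qquad0\le j\le J.$$
In particular, $A_{t,J}=E_{s_t}$.

**Cheap actions are easy.** We check that $(A_{t,j},E_{s_t})$ satisfies (3) with $x=2^j$ whenever $A_{t,j}$ is nonempty. Lemma 1(2), applied with $c=\beta^2n_\beta$, gives $n_\beta\le x/\beta^2$ for this pair. Thus $k=n_\beta+1$ satisfies $k\le2x/\beta^2$ and $r_k<\beta k$. Monotonicity and subadditivity give
$$r_n\le\lceil n/k\rceil\beta k\le\beta n+2x/\beta\qquad(\beta\in\mathcal B).$$
The bound $r_n\le\beta n+2x/\beta$ is trivial for $\beta>1$. Taking the smallest $\beta\in\{\varepsilon,2\varepsilon,\dots\}$ with $\beta\ge\sqrt{x/n}$ proves (3).

**The algorithm.** Put $b=C_1\Lambda^2\varepsilon$ and $\theta=(J+1)b$, with $C_1$ and $\Lambda$ as in Lemma 3. Each of $J$, $\Lambda$ and $|\mathcal B|$ is $O(\log(KT))$. If $\theta>1/100$, the trivial bound $T\le100\theta T$ proves the theorem.

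Otherwise run Algorithm 1 on slots $j=0,\dots,J$, with $\eta_j=\varepsilon2^{-j}$ and $b_j=b$. Slot $j$ is eligible when $A_{t,j}\ne\emptyset$. Each slot also keeps weights $v_{j,i}$ for $i\in[K]$, which start at zero and gain $1$ at the start of each day.

When slot $j$ is chosen, apply Lemma 3 to $(A_{t,j},E_{s_t})$ with
$$x=2^j,\qquad\delta=\varepsilon/p_{t,j},\qquad w_i\propto v_{j,i}\quad(i\in A_{t,j}).$$
Draw $(a,z)$, play $a$, and observe $o$. Multiply $v_{j,i}$ by $z_i(o)$ for every $i\in A_{t,j}$. This preserves the total of the weights $v$. Report the observed loss to Algorithm 1.

**The analysis.** Let $\ell_{t,j}$ be the conditional mean loss if slot $j$ is chosen. That slot is updated with probability $p_{t,j}$, and $p_{t,j}\delta/x=\eta_j$. Hence (4) gives, for $i\in A_{t,j}$,
$$\mathbb E_t[v_{j,i}/v_{j,i}^+]\le1-\eta_j\Big(\ell_{t,j}-\ell(i,y_t)-\frac b{p_{t,j}}\Big).$$
Apply Lemma 4 to the pairs $(j,i)$, calling a pair eligible when $i\in A_{t,j}$. This gives a random variable $X'$ such that, on every valid interval,
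$$\sum_{t\in I}\big(\ell_{t,j}-\ell(i,y_t)\big)\le\frac{X'}{\eta_j}+\sum_{t\in I}\frac b{p_{t,j}}.$$
Adding Lemma 5 cancels the last sum:
$$\sum_{t\in I}\big(\hat\ell_t-\ell(i,y_t)\big)\le12\theta|I|+\frac{2^j(X+X')}\varepsilon.\tag{10}$$

Take any ordering. Its segment $I_k$ is valid for $(j_k,i_k)$, where $j_k=\lceil\log_2\max_{t\in I_k}d_{s_t}(i_k)\rceil$. Lemma 1(1) gives $\sum_k2^{j_k}\le2\Phi({\rm root})$. Inequality (10) holds for all valid intervals simultaneously, so we may sum it for the best ordering in hindsight. Since $\mathbb E[X+X']=O(\log(KT))$,
$$R_T^*\le12\theta T+\frac{2\Phi({\rm root})}\varepsilon\,\mathbb E[X+X']=O\big(\log^3(KT)\sqrt{\Gamma T}\big).\qquad∎$$

### B.3 Proof of Theorem 5

Theorem 4 with $V=K$ gives the upper bound, and also the lower bound for bounded $K$. Assume that $K$ is large. Let the arms die in index order, one after every $n=\lfloor T/K\rfloor\ge K$ rounds, so that arm $s$ dies at the end of day $s$. Put
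$$\rho=\frac{\sqrt n\ln K}{100},\qquad\mathcal D=\mathbb Z\cap[K^{1/8},K^{1/4}],\qquad G=\sum_{d\in\mathcal D}\frac1d,\qquad\Delta_d=\frac{\rho d}n.$$
For large $K$ we have $G\ge(\ln K)/10$ and $\Delta_d\le1/4$.

Fix Learner's strategy, viewed as a map from its observed history to a distribution over arms. Nature runs consecutive *trials*, starting a new one as long as the current day is $s\le K/2$, and then ends the game. Each trial will have a *reference arm* that dies exactly when the trial ends. Listing the reference arms in sequence gives an ordering that plays each one throughout its trial.

Condition on Learner's history before a trial that starts on day $s$. Under the *null law*, that day's losses are independent Bernoulli variables. Arm $s+d$ has mean $1/2+\Delta_d$ for $d\in\mathcal D$, and all other arms have mean $1/2$. Let $N_d$ count the pulls of arm $s+d$ on that day, and let $\mathbb P_0$ and $\mathbb E_0$ refer to the null law.

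**Case 1: $\sum_d\Delta_d\mathbb E_0N_d\ge\rho$.** Nature uses the null law. The trial lasts one day and has reference arm $s$. Its expected regret is at least $\rho$.

**Case 2: otherwise.** Some $d\in\mathcal D$ has $\Delta_d\mathbb E_0N_d\le\rho/(dG)$, that is, $\mathbb E_0N_d\le n/(d^2G)$. Let
$$M=\lceil2n/(d^2G)\rceil\le4n/(d^2G),\qquad S=\{N_d<M\}.$$
By Markov's inequality, $\mathbb P_0(S)\ge1/2$.

Nature gives arm $s+d$ mean $1/2-\Delta_d$ until it has been pulled $M$ times, and otherwise follows the null law. Call this law $\mathbb P_1$. If $S$ fails, the trial lasts one day and has reference arm $s$. If $S$ occurs, the reference arm is $s+d$, and the trial continues for $d$ more days with all losses zero.

The divergence between Bernoulli laws with means $1/2\pm\Delta_d$ is at most $16\Delta_d^2$. By the chain rule, Learner's transcripts of day $s$ satisfy
$${\rm KL}(\mathbb P_0\|\mathbb P_1)\le16\Delta_d^2\,\mathbb E_0N_d\le\frac{16\rho^2}{nG}\le0.016\ln K.$$
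Write $p=\mathbb P_1(S)$. Data processing gives ${\rm KL}(\mathbb P_0\|\mathbb P_1)\ge\frac12\ln(1/p)-\ln2$. So $p\ge K^{-0.032}/4$,and hence $pd\ge1$ for large $K$.

Learner's expected loss in the trial is at least $n/2-M\Delta_d\ge n/2-4\rho/(dG)$. The conditional mean losses of the reference arm sum to $n/2-\rho d\,\mathbf 1[S]$.

The reference arm is selected after the fact, so we must also bound fluctuations. For each of the arms $s$ and $s+d$, the total loss minus the sum of conditional means is a martingale of variance at most $n/4$. Its expected absolute value is at most $\sqrt n/2$. For large $K$, the trial's expected regret is therefore at least
$$\rho dp-\frac{4\rho}{dG}-\sqrt n\ \ge\ \frac{\rho dp}2\ \ge\ \frac\rho4(1+dp).$$

In both cases, the conditional expected regret is at least $\rho/4$ times the trial's expected length in days. The trials occupy between $\lfloor K/2\rfloor$ and $K$ days in total. Summing gives $R_T^*\ge\rho\lfloor K/2\rfloor/4=\Omega(\sqrt{KT}\log K)$. ∎

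## C Proofs for Section 5

### C.1 Proof of Lemma 4

For a slot $i$ and $k\le K$, let $Z^{i,k}$ be the running product of
$$e^{\eta_i\xi_{t,i}}\,w_{t,i}/w_{t,i}^+$$
over the rounds, from the start of day $k$ onward, in which $i$ is eligible. Since $e^u(1-u)\le1$, this is a nonnegative supermartingale starting at $1$. Let $Z^*$ be the maximum over all $i$, $k$ and times. Ville's inequality and a union bound give $\Pr(Z^*>K|\mathcal I|e^v)\le e^{-v}$.

At the start of a valid interval $I$, the weight of $i$ is at least $1$. The total weight never exceeds $K|\mathcal I|$, and the daily additions only increase weights. Hence $\prod_{t\in I}w_{t,i}^+/w_{t,i}\le K|\mathcal I|$, and
$$\eta_i\sum_{t\in I}\xi_{t,i}\le\ln(K|\mathcal I|Z^*)=:X.\qquad∎$$

### C.2 Proof of Lemma 5

The update preserves the total weight, because $\sum_{i\in\mathcal I_t}w_i\eta_i(g_i-\bar g)=0$. Since $\tilde p_i/p_{t,i}\le1/(1-\theta)$,
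$$0\le\bar g\le\frac{1+10\theta}{1-\theta}\le\frac{10}9,\qquad\mathbb E_t\bar g\le1-\hat\ell_t+\theta+\frac{10\theta}{1-\theta}\le1-\hat\ell_t+12\theta.$$
Using $b_i\le p_{t,i}$ and $b_i\le1/100$, we also have
$$\mathbb E_tg_i=1-\ell_{t,i}+\frac{10b_i}{p_{t,i}},\qquad\mathbb E_tg_i^2\le\frac{1+120b_i}{p_{t,i}}\le\frac{2.2}{p_{t,i}}.$$

Put $u=\eta_i(g_i-\bar g)$. Then $u\ge-1/2$, so the weights stay positive and $1/(1+u)\le1-u+2u^2$. As $g_i$ and $\bar g$ are nonnegative,
$$2\mathbb E_tu^2\le2\eta_i^2\,\mathbb E_t[g_i^2+\bar g^2]\le7\eta_ib_i/p_{t,i}.$$
Combining these bounds gives
$$\mathbb E_t\frac1{1+u}\le1-\eta_i\Big(\hat\ell_t-\ell_{t,i}+\frac{b_i}{p_{t,i}}-12\theta\Big).$$
Lemma 4 completes the proof. ∎

### C.3 Proof of Corollary 1

Let $D_t$ count the inversions already determined by the deaths before round $t$. Divide time into epochs according to $k=\lfloor\log_2(K+D_t)\rfloor$.

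Within an epoch, the argument for Theorem 2(1) shows that all segments except the last have total cost at most $2^{k+1}$. The last segment costs at most $K\le2^{k+1}$. Restart Algorithm 2 in each epoch, with the predicted order as its forecast and $W=2^{k+2}$.

The ranking regret is at most the sum of the regrets of the epochs. By Theorem 6, epoch $k$ contributes $O(\sqrt{2^kT}\log K)$. Summing over $2^k\le K+D$ gives the claim. ∎

### C.4 Proof of Corollary 2

Let $e_s(a)$ be the expected position of $a$ among the living arms in the random order, given the prefix $s$. Forecast by increasing $e_s$. Any $k$ arms have average position at least $(k+1)/2$, so $f_s(a)\le2e_s(a)$.

Fix $\pi$, and follow it through all $K$ deaths one at a time. The actual game visits only some of these nodes, which can only reduce the cost. Let $Y_k$ be the number of deaths in the $k$th segment, including that of its arm $i_k$, and set $Y_k=0$ if there is no such segment. Then $\sum_kY_k=K$.

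The $k$th segment starts at a stopping time, at which $i_k$ is determined. During the segment, $e_s(i_k)\le\mathbb E[Y_k\mid s]$. The right side is a martingale in $[1,K]$. By integrating Doob's maximal inequality, its expected maximum is at most $1+\ln K$ times its initial value. Thus
$$\mathbb E\,{\rm cost}_f(\pi)\le W:=2K(1+\ln K).$$

Every cost is at most $K^2$, so the tail bound of Lemma 4 gives
$$\mathbb E[X\,{\rm cost}_f(\pi)]\le\big(2\ln(K|\mathcal I|)+2\ln K\big)W+1=O(W\log K).$$
Take expectations in (5) with $\varepsilon=\sqrt{W/T}$, or use the trivial bound $T$ if this $\varepsilon$ is too large. ∎
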